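# Iteration Schemes for Rectangular Games with a Small Essential Part

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The fictitious play scheme of Brown and Robinson [1] solves a zero-sum game by consulting its $m\times n$ matrix $A=(a_{ij})$ one row and one column at a time. Shapiro [2] proved that its error after $T$ plays is $O(T^{-1/(m+n-2)})$. He suggested that $m$ and $n$ might be replaced by the dimensions $r$ and $s$ of the *essential part* of $A$, which consists of the rows and columns used by some optimal strategy. It is now known that fictitious play admits no exponent valid for all games [3], even in the absence of ties [4]. Here we put Shapiro's question to every scheme which reads rows and columns, and ask how much can be gained when few of them are essential.

Throughout, $|a_{ij}|\le1$ and $v$ is the value. A *step* consists of reading one row or one column. A *$T$-step scheme* takes at most $T$ steps, choosing them adaptively and possibly at random, and then names a strategy $\bar x$ for the maximizing player I. Writing $V_j(x)=\sum_i x_ia_{ij}$, we call $v-\min V(\bar x)$ its *error*.

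Suppose that player I has an optimal strategy using at most $k$ rows, as he does for $k=r$. We construct a scheme, requiring no knowledge of $k$, whose error is, with probability at least $7/8$, at most a constant times $\log^{5/2}(m+n)$ times

$$\min\left(\frac{\sqrt k}{T},\ \frac1{\sqrt T}\right).\tag{1.1}$$

Thus the essential dimension enters only as a square root, and not in the exponent. We then show that no scheme improves on the order (1.1) for $n\times n$ matrices with $n\ge CT^4$. This holds for all $k$ and $T$ under the hypothesis just made. For $T\le ck^2$ it holds even if the entire essential part has at most $k$ rows and $k$ columns. The letters $c,C$ denote positive absolute constants. Only steps are counted: the arithmetic which our scheme performs between steps is a finite search, in general of exponential length.

The closest earlier results are the following. The randomized fictitious play of Grigoriadis and Khachiyan [5] has error of order $T^{-1/2}$, apart from logarithms, in every game. The faster methods of [6] and [7] multiply by the whole matrix. Maiti, Boczar, Jamieson and Ratliff [8] solve an $n\times n$ game exactly from $O(nk^5\log^2n)$ entries, provided that both $r$ and $s$ are at most $k$. The rate (1.1) improves on $T^{-1/2}$ as soon as $T$ exceeds $k$, and places no restriction on player II.

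**2. The scheme, and three lemmas.** We measure the size of a strategy by

$$\kappa(x)=\sum_i\sqrt{x_i}\,.$$

If $x$ uses at most $k$ rows, then $1\le\kappa(x)\le\sqrt k$.

In each round player I proposes a strategy of small size which does well against the columns read so far. Player II looks for better replies to a random sample from it. A serious defect is exposed by a small sample, while a slight defect need be exposed only rarely. We therefore make the sample size random, as in multilevel estimation [9]. The doubling of weights below is Clarkson's device [10].

Fix $K\ge2$ and put

$$\Lambda=\ln\big(50(m+n)\big),\qquad \beta=40\Lambda/K,\qquad \lambda=200K\sqrt\Lambda .$$

At the end of round $t$, column $j$ carries a weight $w_j(t)$, the total weight is $W(t)$, and $Q(t)$ is the set of columns that have been read. Initially $w_j(0)=1$. We read the first column, and read each other column independently with probability $1-e^{-\lambda/n}$. Round $t\ge1$ has three parts.

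(a) Choose a strategy $x(t)$ maximizing

$$\min_{q\in Q(t-1)}V_q(x)-\beta\kappa(x),\tag{2.1}$$

and call the maximum $v(t)$. This involves only columns already read. Since $-\kappa$ is convex, it suffices to examine the vertices of the polytope of pairs $(x,\tau)$ with $-1\le\tau\le V_q(x)$ for all $q\in Q(t-1)$.

(b) Choose $\theta$ uniformly in $(0,1]$, and draw $\lceil2\Lambda/\theta^2\rceil$ rows independently according to $x(t)$. Read the $d(t)$ distinct rows so obtained. Let $F$ be the sum of all the rows drawn, with repetitions.

(c) Let

$$B(t)=\Big\{j:\ F_j<\min_{q\in Q(t-1)}F_q\Big\}.$$

Double the weights of the columns in $B(t)$, leaving the others unchanged. Then read each $j\in B(t)$ independently with probability $1-\exp(-\lambda w_j(t-1)/W(t))$.

We stop after the first round $\nu$ for which $\sum_{t\le\nu}\kappa(x(t))\ge K$. Thus $\nu\le\lceil K\rceil$. The results are

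$$\bar x=\frac1\nu\sum_{t\le\nu}x(t),\qquad \bar v=\frac1\nu\sum_{t\le\nu}v(t).$$

The defect of $x(t)$ against column $j$ is

$$\delta_j(t)=\max\Big(0,\ \min_{q\in Q(t-1)}V_q(x(t))-V_j(x(t))\Big)\le2 .$$

**Lemma 2.1.** *Conditionally on the first $t-1$ rounds,*

$$E\,d(t)\le4\sqrt\Lambda\,\kappa(x(t)),\qquad \Pr\{j\in B(t)\}\ge\delta_j(t)/4 .$$

Proof: At most $4\Lambda/\theta^2$ draws are made. Hence row $i$ is drawn with probability at most

$$\int_0^\infty\min\big(1,\,4\Lambda x_i(t)/\theta^2\big)\,d\theta=4\sqrt{\Lambda x_i(t)},$$

which gives the first inequality.

For the second, let $\delta=\delta_j(t)>0$. With probability $\delta/2$ we have $\theta\le\delta/2$, and then at least $8\Lambda/\delta^2$ draws are made. For $q\in Q(t-1)$, the difference $F_q-F_j$ is a sum of that many independent variables with values in $[-2,2]$ and mean at least $\delta$. By Hoeffding's inequality it is nonpositive with probability at most $e^{-\Lambda}$. Since $ne^{-\Lambda}<1/2$, all these differences are positive with probability at least $1/2$. ∎

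**Lemma 2.2.** *With probability at least $49/50$ we have, for every $j$,*

$$\sum_{t\le\nu}\delta_j(t)\le8\big(\Lambda+\ln W(\nu)\big).\tag{2.2}$$

Proof: By Lemma 2.1, the conditional expectation of $w_j(t-1)/w_j(t)$ is at most $1-\delta_j(t)/8\le e^{-\delta_j(t)/8}$. Therefore

$$w_j(t)^{-1}\exp\Big(\frac18\sum_{\tau\le t}\delta_j(\tau)\Big)$$

is a supermartingale starting at $1$. Its value at time $\nu$ exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Sum over $j$, and use $w_j(\nu)\le W(\nu)$. ∎

**Lemma 2.3.** *With probability at least $49/50$ we have, for every $t\le\nu$,*

$$W(t)\le\big(1+3\Lambda d(t)/\lambda\big)W(t-1).\tag{2.3}$$

Proof: Put $w_j(-1)=0$. For a fixed set $B$ of columns let

$$H_t(B)=\lambda\sum_{\tau=0}^t\sum_{j\in B}\frac{w_j(\tau)-w_j(\tau-1)}{W(\tau)}\ \ge\ \frac{\lambda}{W(t)}\sum_{j\in B}w_j(t).\tag{2.4}$$

Given everything up to the end of part (b) of round $t$, the probability that no column of $B$ is read in that round is $\exp(H_{t-1}(B)-H_t(B))$. Consider the variable which equals $e^{H_t(B)}$ while $B\cap Q(t)$ is empty, and $0$ afterwards. It is a nonnegative martingale of expectation at most $1$. By the maximal inequality,

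$$\Pr\{\text{for some }t,\ B\cap Q(t)=\emptyset\text{ and }H_t(B)\ge y\}\le e^{-y}.\tag{2.5}$$

Let $\mathcal B_d$ be the family of sets $\{j:\sum_{i\in I}\alpha_ia_{ij}<\alpha_0\}$, where $I$ consists of $d$ rows and the $\alpha$'s are real. Half-spaces of $\mathbb R^d$ cut at most $(n+1)^{d+1}$ subsets from $n$ points, by Sauer's lemma [11]. Hence $|\mathcal B_d|\le(m+n)^{3d}$.

Apply (2.5) with $y=3d\Lambda$ to every $B\in\mathcal B_d$ and every $d\ge1$. The total exceptional probability is at most $\sum_d50^{-3d}<1/50$. Now $B(t)$ belongs to $\mathcal B_{d(t)}$ and is disjoint from $Q(t-1)$. Outside the exceptional event we therefore have $H_{t-1}(B(t))<3d(t)\Lambda$. Since $W(t)-W(t-1)=\sum_{j\in B(t)}w_j(t-1)$, (2.3) follows from (2.4). ∎

**3. An a priori estimate of the rate of convergence.** The three lemmas give an estimate in which $\bar x$ is compared with every strategy at once.

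**Theorem 3.1.** *For every $m,n,T$ there is a $T$-step scheme with the following property. For each $m\times n$ matrix with $|a_{ij}|\le1$, with probability at least $7/8$,*

$$\min V(\bar x)\ \ge\ \bar v\ \ge\ \max_x\Big[\min V(x)-C\Lambda^{5/2}\,\frac{\kappa(x)}{T}\Big].\tag{3.1}$$

Proof: We first examine the scheme of Section 2 with no limit on the number of steps. Comparing $x(t)$ with a pure strategy in (2.1), we obtain $\kappa(x(t))\le1+2/\beta\le K$. Hence

$$K\le\sum_{t\le\nu}\kappa(x(t))\le2K.\tag{3.2}$$

By Lemma 2.1 the expectation of $\sum_{t\le\nu}d(t)$ is at most $8K\sqrt\Lambda=\lambda/25$. Thus, except with probability $1/25$,

$$\sum_{t\le\nu}d(t)\le\lambda.\tag{3.3}$$

Next count the columns read at the start and in those rounds for which $W(t)\le ne^{3\Lambda}$. Given $B(t)$, the expected number read in round $t$ is at most

$$\lambda\,\frac{W(t)-W(t-1)}{W(t)}\le\lambda\ln\frac{W(t)}{W(t-1)}.$$

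The count therefore has expectation at most $1+\lambda+3\lambda\Lambda\le4\lambda\Lambda$. Except with probability $1/25$ it is at most $100\lambda\Lambda$.

This bound holds together with (2.2), (2.3) and (3.3) with probability at least $1-2/25-2/50>7/8$. Assume all four. From (2.3) and (3.3),

$$W(\nu)\le ne^{3\Lambda}\le e^{4\Lambda}.$$

So the count includes every column read, and the number of steps is at most

$$\lambda+100\lambda\Lambda\le20200\,K\Lambda^{3/2}.\tag{3.4}$$

Moreover (2.2) gives $\sum_t\delta_j(t)\le40\Lambda=\beta K$. By the definitions,

$$V_j(x(t))\ge v(t)+\beta\kappa(x(t))-\delta_j(t).$$

Summing over $t$ and using (3.2), we find $V_j(\bar x)\ge\bar v$ for every $j$. On the other hand, (2.1) shows that each $v(t)$, and hence $\bar v$, is at least $\min V(x)-\beta\kappa(x)$ for every $x$.

Now take $K=T/(20200\Lambda^{3/2})$, so that $\beta=C\Lambda^{5/2}/T$. Halt the scheme with an arbitrary answer if it is about to exceed $T$ steps. By (3.4) this does not happen on the event considered. If this choice gives $K<2$, then $\beta>2$, and (3.1) holds with $\bar v=-1$ and any $\bar x$. ∎

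**Corollary 3.2.** *If player I has an optimal strategy using at most $k$ rows, then with probability at least $7/8$*

$$v-\min V(\bar x)\le v-\bar v\le C\Lambda^{5/2}\min\big(\sqrt k/T,\ 1/\sqrt T\big).$$

Proof: For the first term take $x$ in (3.1) to be that strategy. For the second, take the empirical distribution of $T$ draws from it, as in [12]. By Hoeffding's inequality some such $x$ has $\min V(x)\ge v-\sqrt{2\Lambda/T}$, and $\kappa(x)\le\sqrt T$. ∎

The same scheme applied to $-A^{\mathsf T}$ produces a strategy $\bar y$ for player II. For a symmetric game we may take $\bar y=\bar x$. If the essential part is $r\times s$, then after at most $2T$ steps, with probability at least $3/4$,

$$\max_i(A\bar y)_i-\min V(\bar x)\le C\Lambda^{5/2}\,\frac{\sqrt r+\sqrt s}{T}.\tag{3.5}$$

Apart from the logarithm, this is an estimate of the kind proposed in [2]. Theorem 3.1 does not require any weight to vanish. For example, an optimal strategy with $x_i\le C/i^2$ has $\kappa(x)=O(\log m)$.

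**4. Sharpness of the estimate.** We now show that only the factor $C\Lambda^{5/2}$ in Corollary 3.2 can be improved. We begin with two kinds of random game, one favorable to each player, which are hard to tell apart.

Let $\ell\ge1$ be an integer and $L=C_0\ell^4$, where $C_0$ is a large absolute integer. Divide $L$ rows into $\ell$ equal classes, and let $S$ consist of one row chosen uniformly and independently from each class. Given $S$, choose $L$ columns independently and uniformly among the vectors $\gamma\in\{-1,1\}^L$ with $\sum_{i\in S}\gamma_i\ge\sqrt\ell/2$. We call the result a *positive block*. A *negative block* is the negative transpose of a positive block. It has $\ell$ columns whose average is at most $-1/(2\sqrt\ell)$ in every row.

A *line* is a row or a column. The *record* of a procedure consists of its random choices and the lines it has read. Distances between records are total variation distances between their distributions.

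**Lemma 4.1.** *If a procedure reads at most $\ell$ lines, its records on a positive and on a negative block are within distance $1/50$.*

Proof: We may suppose that the procedure is deterministic and reads exactly $\ell$ distinct lines. By symmetry it suffices to show that its record on a positive block is within $1/100$ of its record on a matrix of independent uniform signs. Let $E_0$ denote expectation for the latter.

Let $\varphi_S$ be the density, relative to uniform signs, of a column of the positive block given $S$. The second and fourth moments of a sum of $\ell$ signs are $\ell$ and at most $3\ell^2$. By the Paley–Zygmund inequality, the condition imposed on a column has probability at least $3/32$. Hence $E_0\varphi_S^2\le11$.

Since $\varphi_S$ is symmetric in the coordinates of $S$, we may write $\varphi_S=\sum_{J\subseteq S}\alpha_{|J|}\prod_{i\in J}\gamma_i$, with $\alpha_0=1$. If $|S\cap S'|=o$, then

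$$E_0\varphi_S\varphi_{S'}=\sum_d\binom od\alpha_d^2\le1+\frac o\ell\sum_{d\ge1}\binom\ell d\alpha_d^2\le1+\frac{10o}\ell .$$

After $t$ readings, put $Z_t(S)=0$ if a row of $S$ has been read. Otherwise let $Z_t(S)$ be the product of the values of $\varphi_S$ on the columns read. In this second case $Z_t(S)$ is the likelihood ratio of the record, given $S$. So long as no row of $S\cup S'$ has been read, the entries of a new column in these rows are uniform under $E_0$. Induction on $t$ therefore gives

$$E_0Z_t(S)Z_t(S')\le(1+10o/\ell)^t\le e^{10o}.\tag{4.1}$$

For independent $S,S'$, the variable $o$ is binomial with parameters $\ell$ and $1/(C_0\ell^3)$. With $\sigma=e^{10}/(C_0\ell^2)\le1/2$, we have $Ee^{10o}\le1+2\sigma$ and $E\,oe^{10o}\le2\sigma$.

Put $Y_i=E_S[\mathbf 1_{i\in S}Z_t(S)]$. On a positive block, the probability that reading number $t+1$ is the first to select a row of $S$ is at most

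$$E_0\max_iY_i\le\Big(E_0\sum_iY_i^2\Big)^{1/2}\le\big(E\,oe^{10o}\big)^{1/2}\le\sqrt{2\sigma}.$$

Thus $Z=E_SZ_\ell(S)$ satisfies $E_0Z\ge1-\ell\sqrt{2\sigma}$, and by (4.1) $E_0Z^2\le1+2\sigma$. The likelihood ratio of the whole record is at least $Z$. The distance is consequently at most

$$E_0|1-Z|\le\big(2\sigma+2\ell\sqrt{2\sigma}\big)^{1/2},$$

which is less than $1/100$ for large $C_0$. ∎

**Theorem 4.2.** *Let $k,T\ge1$ be integers and $n\ge CT^4$. For every $T$-step scheme there is an $n\times n$ matrix with $|a_{ij}|\le1$, in which each player has an optimal strategy using at most $k$ lines, on which the error is at least*

$$c\min\big(\sqrt k/T,\ 1/\sqrt T\big)\tag{4.2}$$

*with probability at least $1/2$.*

Proof: Put $\ell=\min(k,20T)$ and

$$g=\lceil10(T/\ell+1)\rceil,\qquad \varepsilon=\frac1{8g\sqrt\ell}.\tag{4.3}$$

Then $g\le230T/\ell$. Hence $\varepsilon\ge\sqrt\ell/(1840T)$ and $gL=O(T^4)$.

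The *core* is the $gL\times gL$ matrix with $g$ independent blocks on its diagonal and all other entries equal to $\varepsilon$. In the random matrix $A^0$ all the blocks are negative. In $A^e$, for $1\le e\le g$, block $e$ is positive and the others are negative. We complete the core to size $n\times n$ by adding rows of $-1$'s, and then at least one column of zeros. The lines passing through block $e$ form *group* $e$.

The game $A^e$ has value $0$. A zero column is optimal for player II, and the uniform strategy on the set $S$ of block $e$ is optimal for player I.

Let player II mix uniformly the $\ell$ special columns of each of the $g-1$ negative blocks of $A^e$. A row through block $e$ then yields $\varepsilon$. Any other row of the core yields at most $-4g\varepsilon/(g-1)+\varepsilon\le-3\varepsilon$, and an added row yields $-1$. Hence in $A^e$

$$\min V(x)\le-\varepsilon\quad\text{if $x$ gives weight at most $1/2$ to the rows of block $e$.}\tag{4.4}$$

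Let $\mathcal E_e$ be the event that the scheme reads at most $\ell$ lines of group $e$ and gives weight at most $1/2$ to the rows of block $e$. In any run at most $T/\ell+1\le g/10$ of these events fail. So for some $e$, the event $\mathcal E_e$ has probability at least $9/10$ on $A^0$.

Interrupt the scheme whenever it asks for an $(\ell+1)$-st line of group $e$. The event $\mathcal E_e$ is determined by the record of the interrupted scheme. Conditioning on the other blocks and applying Lemma 4.1, we see that

$$\text{the interrupted records on $A^0$ and $A^e$ are within distance }1/4.\tag{4.5}$$

Thus $\mathcal E_e$ has probability greater than $1/2$ on $A^e$, and hence on some fixed realization of $A^e$. By (4.4), the error on this event is at least $\varepsilon$. ∎

**5. The case of a small essential part.** The games just constructed have many optimal strategies, and their essential parts are large. The same lower bound holds under Shapiro's stronger hypothesis, for $T$ up to the order of $k^2$.

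**Theorem 5.1.** *Let $1\le T\le ck^2$ and $n\ge CT^4$. For every $T$-step scheme there is an $n\times n$ matrix with $|a_{ij}|\le1$, whose essential part has at most $k$ rows and $k$ columns, on which the error is at least (4.2) with probability at least $1/2$.*

Proof: We replace the zero columns by columns with very small entries which single out a few rows. The list of these rows is stored in the group of the positive block, in a form of which $\ell$ readings disclose almost nothing. Storing the location of a certificate in this way is an idea from [13] and [14]. The concealment is an integer version of Shamir's secret sharing [15].

Put $\ell=\min(\lfloor k/7\rfloor,20T)$ and $h=5\ell$, and define $g,\varepsilon$ by (4.3). If $\ell=20T$, then $g=11$. Otherwise $\ell\ge k/14$ and $g\le140ck+11$, where $k\ge c^{-1/2}$. For small $c$ we therefore have $g\le\ell$ in both cases.

(i) *The matrix.* To the core we add $g$ *cap rows*, and $gh$ *share rows* indexed by pairs $(e,b)$ with $1\le e\le g$, $1\le b\le h$. These rows have entries $-1$ in the core columns. Number all the rows by consecutive integers $\rho$, and identify each row with its number.

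Introduce variables $p=(\xi_e,u_{eb})$, and let $\Sigma$ be the simplex on which they are nonnegative and have sum at most $M$. We add one column for each vertex of $\Sigma$. Its entry in row $\rho$ is $\zeta$ times the value at that vertex of an affine function $\phi_\rho$. A mixture of the new columns is thus a point $p\in\Sigma$, against which row $\rho$ yields $\zeta\phi_\rho(p)$.

Take the polynomial of degree less than $h$ whose value at $X=b$ is $u_{eb}$, and let $\Pi_e(X)$ be its quotient on division by $X^\ell$. For each $\rho$, the number $\Pi_e(\rho)$ is linear in $u_{e1},\dots,u_{eh}$. With $\phi_0=\sum u_{eb}-\Gamma\sum\xi_e$, put

$$\phi_\rho=\begin{cases}\phi_0+\eta\sum_e\Pi_e(\rho)&\text{for a core row},\\[2pt] \phi_0+M(\xi_e-2)&\text{for cap row }e,\\[2pt] \phi_0+M\big(\xi_e-1-z_{eb}u_{eb}+\eta\sum_{e'\ne e}\Pi_{e'}(\rho)\big)&\text{for share row }(e,b).\end{cases}\tag{5.1}$$

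Finally, complete the matrix to size $n\times n$ by rows of $-1$'s and then columns of $+1$'s.

The numbers $z_{eb}\in[0,1]$ are random, as follows. For each $e$, independently, choose an index $b_e$ uniformly from $\{1,\dots,h\}$, and a polynomial $R_e$ of degree less than $\ell$ with independent coefficients uniform in $\{D+1,\dots,2D\}$.

In $A^0$ all blocks are negative, $z_{eb_e}=0$, and $z_{eb}=1/R_e(b)$ for $b\ne b_e$.

In $A^{e^*}$ only the data with index $e^*$ are changed. Block $e^*$ is positive. The rows of its set $S$, together with the share rows $(e,b_e)$ for $e\ne e^*$, are called *marked*. We set

$$P(X)=-\prod_{\rho\text{ marked}}(X-\rho)^2,\qquad f=R_{e^*}+X^\ell P,\qquad z_{e^*b}=1/f(b).$$

Since $\deg P=2(\ell+g-1)<4\ell$, we have $\deg f<h$.

The positive constants $D,\Gamma,\eta,M,\zeta$ will be fixed in that order, depending only on $\ell$ and $g$. We require that, for all outcomes, $f(b)\ge1$ and $\Gamma\ge2\sum_bf(b)$. We take $\zeta$ so small that $|\zeta\phi_\rho|\le\varepsilon/2$ on $\Sigma$ for all $z_{eb}\in[0,1]$.

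(ii) *The essential part of $A^{e^*}$.* Define $p^*$ by

$$\xi_{e^*}=2,\quad u_{e^*b}=f(b);\qquad \xi_e=1,\quad u_{eb}=0\quad(e\ne e^*).$$

For large $M$ this point lies in $\Sigma$. At $p^*$ we have $\Pi_{e^*}=P$, and the other $\Pi_e$ vanish. The polynomial $P$ is zero at the marked rows and negative at all others. So (5.1) shows that $\phi_\rho(p^*)\le\phi_0(p^*)$. Equality holds exactly for the marked rows, the share rows $(e^*,b)$, and cap row $e^*$. There are $\ell+g+h\le7\ell$ of these.

Take $M$ so large that also $g\Gamma/M\le\varepsilon/8$, and put $\omega=1-g\Gamma/M$. Given numbers $\mu_b\ge0$ with $\sum\mu_b\le\Gamma$, let $x^*$ assign weight

- $\omega/\ell$ to each row of $S$,
- $\Gamma/M$ to each marked share row,
- $\mu_b/M$ to share row $(e^*,b)$,
- $(\Gamma-\sum\mu_b)/M$ to cap row $e^*$.

These weights have sum $1$. In $\sum_\rho x^*_\rho\phi_\rho$ every $\xi_e$ cancels, leaving

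$$\text{constant}+\sum_{e,b}(1+\eta\psi_{eb})u_{eb}-\sum_b\frac{\mu_b}{f(b)}u_{e^*b}.\tag{5.2}$$

Here the $\psi_{eb}$ arise from the terms $\Pi_e(\rho)$, and are bounded in terms of $\ell,g,\Gamma$ alone. Choose $\eta$ so that always $|\eta\psi_{eb}|\le1/2$.

The coefficients $\psi_{e^*b}$ do not depend on the $\mu$'s, since $\Pi_{e^*}$ is absent from the rows $(e^*,b)$. We may therefore put $\mu_b=(1+\eta\psi_{e^*b})f(b)$. These numbers are positive, with sum less than $\Gamma$, and the $u_{e^*b}$ now cancel from (5.2). Evaluating at $p^*$ identifies the constant, and we obtain

$$\sum_\rho x^*_\rho\phi_\rho=\phi_0(p^*)+\sum_{e\ne e^*}\sum_b(1+\eta\psi_{eb})u_{eb}.$$

Thus $x^*$ yields exactly $\zeta\phi_0(p^*)$ against $1+g+h\le7\ell$ of the vertex columns, and more against the others. Against a core column it yields at least

$$\omega\varepsilon-(1-\omega)\ge3\varepsilon/4>\zeta\phi_0(p^*).$$

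The final columns yield $1$ against $x^*$, and the final rows yield $-1$ against $p^*$.

It follows that $x^*$ and $p^*$ are optimal, and that $v=\zeta\phi_0(p^*)\ge-\varepsilon/2$. An essential row must yield exactly $v$ against $p^*$, and an essential column exactly $v$ against $x^*$. Hence $r,s\le7\ell\le k$.

(iii) *The lower bound.* The number $z_{eb}$ affects a single entry, lying in share row $(e,b)$ and in the column of the vertex $u_{eb}=M$. Adjoin these rows and columns to group $e$. No line outside this group depends on block $e$ or on the $z_{eb}$. We verify (4.5) for $e=e^*$ by passing from $A^{e^*}$ to $A^0$ in three stages.

First replace $f$ by $R_{e^*}$, conditioning on all random choices except $R_{e^*}$. For a set $J$ of at most $\ell$ indices, $X^\ell P$ agrees on $J$ with its remainder modulo $\prod_{b\in J}(X-b)$. This remainder has degree less than $\ell$, and its coefficients are integers independent of $D$. Adding it to $R_{e^*}$ changes the distribution of $R_{e^*}$ by $O(1/D)$, with a constant depending only on $\ell$ and $g$. So the values of $f$ and of $R_{e^*}$ on $J$ are within distance $O(1/D)$. An interrupted record is determined by the set $J$ of indices read and the values found there. Summing over the at most $2^h$ sets $J$, we see that for large $D$ the record changes by less than $1/100$.

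Second, replace the positive block by a negative one. The $z$'s no longer depend on $S$, so by Lemma 4.1 the change is at most $1/50$.

Third, set $z_{e^*b_{e^*}}=0$. The index $b_{e^*}$ is uniform and independent of the preceding matrix, and at most $\ell$ indices are read. The change is at most $\ell/h=1/5$.

The total is less than $1/4$, which proves (4.5). The proof of (4.4) is unaltered. As in Theorem 4.2, there is a fixed realization of some $A^{e^*}$ on which $\min V(\bar x)\le-\varepsilon$ with probability greater than $1/2$. The error is then at least $\varepsilon/2\ge\sqrt\ell/(3680T)$, which gives (4.2). ∎

The use of chance in Theorem 3.1 cannot be avoided, by a familiar adversary argument (compare [5]). Let a deterministic scheme take $T\le n-2$ steps on an $n\times n$ matrix. Fill the undetermined entries of each requested row with $-1$, and those of each requested column with $+1$. At the end, some unread row $i$ has $\bar x_i\le1/2$, and some column $j$ is unread. Put $a_{ij}=0$, and complete row $i$ with $+1$'s and column $j$ with $-1$'s. The essential part is $1\times1$, yet the error is at least $1/2$. In particular, deterministic fictitious play satisfies no estimate like (3.5) uniformly in the matrix.

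We have not determined the correct power of the logarithm, and Theorem 5.1 does not treat $T>ck^2$. The main remaining question concerns arithmetic. When $k$ is known, one may restrict (2.1) to strategies using at most $k$ rows and replace $\kappa$ by $\sqrt k$ throughout. The proof of the bound $C\Lambda^{5/2}\sqrt k/T$ is unchanged, that bound being trivial unless $\sqrt k\le K$. Each round then requires $\binom mk$ linear programs. We do not know whether this rate can be attained with an amount of arithmetic polynomial in $m,n,k$ and $T$.
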